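# OPTIMAL SCALING OF THE RANDOM WALK METROPOLIS: THE LIMITS ALLOWED BY AN ECCENTRICITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherlock's coordinate-free criteria for the 0.234 rule combine an eccentricity condition with two shell conditions and a bound on the variation of the Hessian of the log-target. We determine what an eccentricity condition implies without the other three. Take positive $C^2$ targets, and a proposal scale on which the gradient of the log-target is bounded in probability and the operator norm of its Hessian vanishes in mean. Along subsequences, the stationary log acceptance ratios converge to a mixture of Gaussian fields whose variance is a Bernstein function of the proposal variance. The functions which occur are exactly the random Bernstein functions that start from zero with finite slope. Conversely, arbitrary densities with such a limit can be approximated in total variation by targets satisfying our conditions. In this class, an acceptance rate which maximises the limiting expected squared jump distance is at most 0.234, and every smaller positive value occurs. Adding the shell condition on the curvature, in mean, restores 0.234. Adding the shell condition on the gradient does not.

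*Keywords:* Random walk Metropolis; optimal scaling; Bernstein function; Gaussian field

2020 Mathematics Subject Classification: Primary 60F05; Secondary 65C05, 60G60

## 1. Introduction

From a position $x\in\mathbb R^d$, the random walk Metropolis (RWM) for a target density $\pi$ proposes a symmetrically distributed jump $y$, and makes it with probability $\alpha(x,y)=1\wedge\pi(x+y)/\pi(x)$. For many high-dimensional targets at stationarity, the logarithm of this ratio is close in law to $N(-t/2,t)$, where $t$ is the proposal variance in suitable units. The expected squared jump distance (ESJD) is then proportional to $2t\Phi(-t^{1/2}/2)$, which is greatest when the acceptance rate is $\alpha_{\rm opt}\approx0.234$.

Sherlock [12] derived this rule from four coordinate-free conditions on $\log\pi$. Two *shell conditions* ask that the norm of the gradient and the trace of the Hessian concentrate. A *relative variability condition* asks that the Hessian barely change over a jump. An *eccentricity condition* asks that the eigenvalues $\beta_i$ of the negative Hessian satisfy

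$$\frac{\max_i|\beta_i(X)|}{\sum_i\beta_i(X)}\xrightarrow{\mathbb P}0,\qquad X\sim\pi. \tag{1}$$

The last condition expresses the idea that no single direction matters. How much of the 0.234 rule follows from this idea alone?

The question has content because the denominator in (1) is a signed sum. If the eigenvalues are nonnegative then (1) makes the quadratic Taylor term nearly independent of the direction of the jump. But (1) also admits $d$ eigenvalues of size $d^{-1/2}$ and of mixed sign. The quadratic term then remains random, and Taylor terms of every order may contribute.

We answer the question for a version of (1) in mean, on a scale at which the gradient is bounded in probability. Subsequential limits of the log ratio are still conditionally Gaussian, with law $N(-v(t)/2,v(t))$, but $v$ need not be linear. It is a possibly random *Bernstein function*: its derivative is a Laplace transform. We identify all the functions which occur, prove a converse, and locate the 0.234 rule as the extreme case.

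### 1.1. Existing results

The rule was established for smooth product targets in [9]. The smoothness requirement was relaxed in [5], and a recent unified treatment of products of differently scaled blocks is given in [4]. Other optimal rates arise from a few very narrow components [1] or from discontinuities [7].

For dependent targets, the closest results beyond [12] are those of Yang, Roberts and Rosenthal [16]. Under coordinatewise bounds on the first three derivatives, they obtain the acceptance rate corresponding to a linear $v$ with random slope, and deduce that the optimal rate is at most 0.234. Sherlock and Roberts [13] had found this behaviour for spherically symmetric targets. Theorem 3(b) below extends the concavity argument used for that bound.

A nonlinear variance, $v(t)\propto t^\gamma$ with $0<\gamma<1$, was found by Vogrinc and Kendall [14] for product targets built from fractional Brownian motion. They ask which analytic features of a target lead to such behaviour. The acceptance curves of [9], [12], [14] and [16] all belong to the family obtained here. We assume neither product structure nor the existence of third derivatives.

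Several ideas are borrowed. That a Hessian of small operator norm leads to normality is the principle behind Chatterjee's second-order Poincaré inequalities [2], although our hypotheses are too weak to apply them directly. The link between radial kernels in infinite dimensions and Laplace transforms is Schoenberg's [11]. The limiting fields are those underlying Brown–Resnick processes [6].

### 1.2. Outline of this article

Section 2 fixes notation and Section 3 states the theorems, which are proved in Appendix A. Section 4 gives product targets which satisfy (1) and the gradient shell condition, yet have any prescribed optimal rate below 0.234. Section 5 discusses the scope of the results.

## 2. Notation

### 2.1. Targets and their derivatives

For each $d$ we have a density $\pi=\pi^{(d)}$ on $\mathbb R^d$, a draw $X\sim\pi$, and a reference scale $\lambda=\lambda^{(d)}>0$. Limits are as $d\to\infty$ unless stated otherwise. When $\pi$ is positive and $C^2$ we write, as in [12],

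$$M=\nabla\log\pi,\qquad \tilde M=\|M\|,\qquad H=-\Big(\frac{\partial^2\log\pi}{\partial x_i\partial x_j}\Big)_{i,j},\qquad \tilde H=\operatorname{trace}(H),$$

and $\beta_{\max}(x)$ for the operator norm of $H(x)$. The standard Gaussian distribution function is $\Phi$.

### 2.2. The field of log ratios

Let $Z=(Z_1,Z_2,\dots)$ be independent $N(0,I_d)$ vectors, independent of $X$. For a real sequence $c$ with finitely many nonzero terms, set

$$Zc=\sum_jc_jZ_j,\qquad X_c=X+\lambda Zc,\qquad L_d(c)=\log\pi(X_c)-\log\pi(X).$$

The unit coordinate sequences are $e_1,e_2,\dots$. Thus $L_d(t^{1/2}e_1)$ is the log acceptance ratio for the proposal $N(0,t\lambda^2I_d)$. The whole field also determines the law of any fixed number of successive decisions of the algorithm. The symbol $\Rightarrow$ denotes convergence of finite-dimensional distributions.

### 2.3. Bernstein functions

Let $\mathcal B$ be the set of finite functions on $[0,\infty)$ of the form

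$$v(t)=\int_0^t\hat\nu(u)\,\mathrm du,\qquad \hat\nu(u)=\int_{[0,\infty)}\mathrm e^{-su}\,\nu(\mathrm ds),$$

with $\nu$ a nonnegative measure. These functions are nondecreasing and concave, and $\mathcal B$ is closed under locally uniform limits [10, Chapter 3]. Let $\mathcal B_0$ be the subset with $\nu$ finite, that is, with $v'(0+)<\infty$. Either $\nu$ is concentrated at $0$ and $v$ is linear, or $v'$ is strictly decreasing.

For $v\in\mathcal B$, let $L_v$ be the Gaussian field with

$$\mathbb E[L_v(c)]=-\tfrac12v(\|c\|^2),\qquad \operatorname{cov}[L_v(c),L_v(c')]=\tfrac12\{v(\|c\|^2)+v(\|c'\|^2)-v(\|c-c'\|^2)\}. \tag{2}$$

It exists because the kernels $\exp(-s\|c-c'\|^2)$ are positive semidefinite [11]. If $v$ is random then $L_v$ has this law conditionally on $v$.

## 3. Theoretical results

### 3.1. Classification of the limits

The first condition fixes the units. It requires no concentration.

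**Condition 1.** (Scale condition.) *Each target is positive and $C^2$, and the sequence $\lambda\tilde M(X)$ is tight.*

**Condition 2.** (Mean eccentricity condition.) *For every $R>0$,*

$$\lambda^2\,\mathbb E[\beta_{\max}(X);\ \lambda\tilde M(X)\le R]\to0.$$

For positive $C^2$ targets with $\mathbb E[\tilde M(X)^2]<\infty$, both conditions hold with $\lambda^{-2}=\mathbb E[\tilde M(X)^2]$ as soon as

$$\mathbb E[\beta_{\max}(X)]\big/\mathbb E[\tilde M(X)^2]\to0.$$

They also follow from the hypotheses of [12, Theorem 2(b)]; see the proof of Lemma 7 there.

**Theorem 1.** *Under Conditions 1 and 2, every subsequence has a further subsequence along which $L_d\Rightarrow L_v$ for some random $v\in\mathcal B_0$. Jointly with this convergence,*

$$\lambda^2M(X_c)\cdot M(X_{c'})\Rightarrow v'(\|c-c'\|^2),\qquad c\ne c'. \tag{3}$$

By (3), $v$ can be found from the inner product of the gradients at the two ends of a jump. It is nonlinear when this inner product decays with the length of the jump.

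The next theorem shows that the list of limits cannot be shortened, and that our conditions are necessary up to approximation.

**Theorem 2.** (a) *For every random $v\in\mathcal B_0$ there are targets satisfying Conditions 1 and 2 for which $L_d\Rightarrow L_v$.*

(b) *Let the targets be arbitrary densities, and suppose that $L_d\Rightarrow L$, with values in $[-\infty,\infty)$. Then $L$ has the law of $L_v$ for some random $v\in\mathcal B$ if and only if, for every $\varepsilon>0$, there are targets $\pi_\varepsilon^{(d)}$ which satisfy Conditions 1 and 2 with the same $\lambda^{(d)}$ and*

$$\limsup_{d\to\infty}\|\pi^{(d)}-\pi_\varepsilon^{(d)}\|_1\le\varepsilon.$$

**Remark 1.** Convergence in probability would not suffice in Condition 2. Take $\lambda=1$ and independent components. Let the first have a standard Laplace density, smoothed on a vanishing neighbourhood of $0$, and let the others be $N(0,d^2)$. Then Condition 1 holds and $\beta_{\max}(X)\xrightarrow{\mathbb P}0$. In the limit, $L(c)+L(-c)=0\ne L(c)$ with positive probability for $c\neq0$, which is impossible for $L_v$.

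### 3.2. Optimal acceptance rates

We allow the proposals and jump distance matrices of [12], with the proposals normalised for convenience.

**Condition 3.** (Proposal and jump distance matrix.) *The proposed jump is $Y=t^{1/2}\lambda U$, where $t>0$ is fixed, $U$ is spherically symmetric and independent of $X$, and $d^{-1/2}\|U\|\to1$ in mean square. The matrix $T$ is symmetric and positive definite, and its largest eigenvalue is negligible compared with its trace $\tilde T$.*

**Theorem 3.** *Suppose that $L_d\Rightarrow L_v$ for a random $v\in\mathcal B$ which is not almost surely zero, and that Condition 3 holds.*

(a) *The acceptance rate and generalised ESJD satisfy*

$$\mathbb E[\alpha(X,Y)]\to a(t):=\mathbb E\big[2\Phi\big(-\tfrac12v(t)^{1/2}\big)\big],\qquad \frac{\mathbb E[Y^\top TY\,\alpha(X,Y)]}{\lambda^2\tilde T}\to t\,a(t).$$

(b) *The limiting efficiency $t\,a(t)$ has positive derivative wherever $a(t)>\alpha_{\rm opt}$. In particular, $a(t)\le\alpha_{\rm opt}$ at every local maximum.*

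(c) *The following are equivalent:*

1. *the limiting efficiency has a stationary point at which $a(t)=\alpha_{\rm opt}$;*
2. *$v$ is linear and nonrandom;*
3. *with Gaussian proposals, $\mathbb E[\alpha(X,Y)\mid X]$ converges in probability to a constant for some (equivalently, every) $t>0$.*

### 3.3. Adding a shell condition

**Theorem 4.** *Suppose that Conditions 1 and 2 hold and that $\mathbb E|\lambda^2\tilde H(X)-1|\to0$. Then $\lambda\tilde M(X)\xrightarrow{\mathbb P}1$, and $L_d\Rightarrow L_v$ with $v(t)=t$. Under Condition 3, the limiting optimal acceptance rate is therefore $\alpha_{\rm opt}$.*

Thus, in [12, Theorem 2(b)], the relative variability condition may be deleted and the gradient shell condition weakened to tightness. The next section shows that the roles of the two shells cannot be exchanged.

## 4. Example

Let $\nu=w_0\delta_0+\sum_{j=1}^mw_j\delta_{s_j}$, with positive weights and distinct positive $s_j$. Take $\lambda=1$ and

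$$\pi(x)\propto\prod_{i=1}^d\exp\bigg\{-\frac{w_0x_i^2}{2d}+\frac1{\sqrt d}\sum_{j=1}^m\sqrt{\frac{w_j}{s_j}}\cos\big(\sqrt{2s_j}\,x_i\big)\bigg\}. \tag{4}$$

*Gradient.* We have $M_i(x)=-d^{-1/2}g(x_i)$, where

$$g(x)=w_0d^{-1/2}x+\sum_j\sqrt{2w_j}\sin\big(\sqrt{2s_j}\,x\big).$$

The density of a component $\xi$ of $X$ is uniformly $1+O(d^{-1/2})$ times the $N(0,d/w_0)$ density. Terms oscillating in $\xi$ therefore average to zero, and for an independent standard Gaussian $N$,

$$\mathbb E[g(\xi)g(\xi+t^{1/2}N)]\to w_0+\sum_jw_j\,\mathbb E\cos\big(\sqrt{2s_jt}\,N\big)=\hat\nu(t).$$

Fourth moments are bounded, so $M(X)\cdot M(X_c)\to\hat\nu(\|c\|^2)$ in mean square. Taking $c=0$ gives Condition 1 and the strong gradient shell condition of [12].

*Eccentricity.* The Hessian is diagonal, with entries uniformly $O(d^{-1/2})$, so Condition 2 holds. Since $\mathbb E[\tilde H(X)]=\mathbb E[\tilde M(X)^2]$, the central limit theorem gives

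$$\tilde H(X)\Rightarrow N\Big(\hat\nu(0),\ 2\sum_jw_js_j\Big).$$

Hence (1) holds too, while the curvature shell condition fails if $m\ge1$.

By Theorem 1, $L_d\Rightarrow L_v$ with $v'=\hat\nu$.

*Optimal rate.* Define $J$ on $(0,1]$, and the elasticity $\gamma$ of $v$, by

$$J(2\Phi(-z))=z\Phi'(z)\quad(z\ge0),\qquad \gamma(t)=\frac{tv'(t)}{v(t)}. \tag{5}$$

At $p=2\Phi(-z)$ we have $J'(p)=(z^2-1)/2$, so $J$ is strictly concave. As $J(0+)=0$, the ratio $J(p)/p$ is strictly decreasing. For nonrandom $v$, differentiation gives

$$(t\,a(t))'=a(t)-\gamma(t)J(a(t)). \tag{6}$$

The case $v(t)=t$ shows that $J(\alpha_{\rm opt})=\alpha_{\rm opt}$.

**Proposition 1.** *For every $p\in(0,\alpha_{\rm opt})$ there is a target sequence (4), with $m=1$, whose limiting efficiency has a unique global maximum, at which the acceptance rate is $p$.*

*Proof.* Here $v(t)=w_0t+b(1-\mathrm e^{-st})$, with $s=s_1$ and $b=w_1/s$. Require that $a(1)=p$ and $\gamma(1)=p/J(p)\in(0,1)$. These prescribe $v(1)$ and $v'(1)$, giving two linear equations for $(w_0,b)$. The solutions have positive limits as $s\to\infty$.

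Now $v^2\gamma'=v'(v-tv')+tvv''$. On $t\ge p/2$ the first term is at least $w_0b/2$ for large $s$, and the second tends uniformly to $0$. Hence, for large $s$, the product $\gamma J(a)/a$ increases strictly on this range, and it equals $1$ at $t=1$. By (6), $t=1$ is the unique maximiser there. For $t<p/2$ the efficiency is less than $p/2<a(1)$. ∎

## 5. Discussion

Conditions 1 and 2 account for the conditional normality of the log acceptance ratio and for the concavity of its variance. Together these make 0.234 an upper bound on the limiting optimal rate. Equality needs the variance to be linear and nonrandom, and the curvature shell condition supplies both properties.

Nonlinear variances cannot arise from log-concave targets. For these, $L_v(c)+L_v(-c)\le0$, so its conditional variance $4v(\|c\|^2)-v(4\|c\|^2)$ must vanish.

Theorem 3(c) can be read from the output of the algorithm. Two consecutive proposals are both rejected with probability $\mathbb E[(1-\mathbb E[\alpha\mid X])^2]$. Within our class, and with Gaussian proposals, the 0.234 rule therefore holds exactly when consecutive rejections are asymptotically uncorrelated.

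As in [12], the chain is stationary, efficiency means ESJD, and we optimise after taking the limit at the reference scale. A maximiser need not exist, for example when $v$ is bounded. We do not prove a diffusion limit, and we make no claim about the bound of 0.234 outside the class described by Theorem 2(b).

## Appendix A. Proofs

By rescaling the targets we may take $\lambda=1$. For any target and measurable $g\ge0$, a translation of $x$ gives

$$\mathbb E[g(X_c,Z);\ L_d(c)\ge-A]\le\mathrm e^A\,\mathbb E[g(X,Z)]. \tag{7}$$

### A.1. Some preliminary results

In Sections A.1 and A.2 we assume Conditions 1 and 2. Fix a smooth $\eta:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\eta'|\le2$. For $R\ge1$, put

$$\chi=\eta(\tilde M/R),\qquad B=\beta_{\max}1\{\tilde M\le2R\},\qquad \epsilon_d=\mathbb E[B(X)].$$

Then $\chi$ is $C^1$, $\|\nabla\chi\|\le2B$, and $\epsilon_d\to0$.

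The first lemma transfers information from the current point to a proposed point. Its proof resembles Cruzeiro's argument for the quasi-invariance of flows [3].

**Lemma 1.** *Fix $c$. If $\mathbb P((X,Z)\in E_d)\to0$ then $\mathbb P((X_c,Z)\in E_d)\to0$. The sequences $\tilde M(X_c)$ and $L_d(c)$ are tight.*

*Proof.* Let

$$m(r)=\mathbb E[1_{E_d}(X_{rc},Z)\chi(X)]=\mathbb E\int1_{E_d}(y,Z)\,(\chi\pi)(y-rZc)\,\mathrm dy.$$

For large $d$, $\nabla(\chi\pi)=\pi(\chi M+\nabla\chi)$ is integrable. So $m$ is absolutely continuous, with

$$m'(r)=-\mathbb E[1_{E_d}(X_{rc},Z)\,Zc\cdot(\chi M+\nabla\chi)(X)].$$

Write $Zc\cdot M(X)=\|c\|\tilde M(X)N$, where $N$ is standard Gaussian given $X$. Splitting according to whether $|N|\le A$ gives

$$m'\le2R\|c\|\{Am+2\Phi'(A)\}+2\|c\|\epsilon_d.$$

Since $m(0)\to0$, Gronwall's inequality gives

$$\limsup_d\mathbb P((X_c,Z)\in E_d)\le4R\|c\|\,\Phi'(A)\,\mathrm e^{2R\|c\|A}+\limsup_d\mathbb P(\tilde M(X)>R).$$

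Let $A\to\infty$ and then $R\to\infty$.

It follows that tightness of any $G_d(X,Z)$ implies tightness of $G_d(X_c,Z)$. Apply this to $\tilde M(x)$, and to $\pi(x-zc)/\pi(x)$, which has mean $1$. The second choice shows that $\mathrm e^{-L_d(c)}$ is tight, and $\mathrm e^{L_d(c)}$ has mean $1$. ∎

**Lemma 2.** *There are jointly measurable functions $k_d(t,x)$, $t\ge0$, with $k_d(0,x)=\tilde M(x)^2$, such that for all fixed $t,c,c'$,*

$$k_d(t,X_c)-k_d(t,X)\xrightarrow{\mathbb P}0,\qquad M(X_c)\cdot M(X_{c'})-k_d(\|c-c'\|^2,X)\xrightarrow{\mathbb P}0. \tag{8}$$

*Proof.* Fix $t>0$, and let $K(x,y)$ be either $M(x)\cdot M(y)$ or $\tilde M(y)^2$. With $y=x+t^{1/2}z$ and $\ell=\log\{\pi(y)/\pi(x)\}$, set

$$G(x,z)=K(x,y)\chi(x)\chi(y)\eta(\ell/A).$$

Then $\|\nabla_zG\|\le C\{B(y)1\{\ell\ge-2A\}+A^{-1}\}$, where $C$ depends only on $R$ and $t$. The Maurey–Pisier inequality [8] implies that $\mathbb E|f(Z_1)-f(Z_2)|\le2\,\mathbb E\|\nabla f(Z_1)\|$ for $f\in C^1(\mathbb R^d)$. Applying it given $X$, and using (7),

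$$\mathbb E|G(X,Z_1)-G(X,Z_2)|\le2C(\mathrm e^{2A}\epsilon_d+A^{-1}).$$

Let $d$, $A$ and $R$ tend to infinity in that order. By the tightness in Lemma 1,

$$K(X,X+t^{1/2}Z_1)-K(X,X+t^{1/2}Z_2)\xrightarrow{\mathbb P}0.$$

For independent copies $V,V'$ with median $m$, we have $\mathbb P(|V-m|>\delta)\le2\,\mathbb P(|V-V'|>\delta)$. So, whenever $\|b\|^2=t$, the variable $K(X,X_b)$ differs from its conditional median given $X$ by $o_{\mathbb P}(1)$.

Define $k_d(t,x)$ as the lower median of $M(x)\cdot M(x+t^{1/2}Z_1)$. Lemma 1 lets us replace $X$ by $X_c$, so

$$M(X_c)\cdot M(X_{c'})-k_d(t,X_c)\xrightarrow{\mathbb P}0\qquad\text{if }\|c-c'\|^2=t.$$

The inner product is symmetric, so $k_d(t,X_c)-k_d(t,X_{c'})\xrightarrow{\mathbb P}0$ for such pairs. Every $c$ is joined to $0$ by finitely many steps of length $t^{1/2}$. This proves (8) for $t>0$ and $c\ne c'$.

The second choice of $K$, with $t=1$, gives in the same way

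$$\tilde M(X_{c+b})^2-\tilde M(X_{c+b'})^2\xrightarrow{\mathbb P}0$$

for unit $b,b'$. Any two points at distance at most $2$ have this form, and chaining gives the remaining cases. ∎

Write $k_d(t)=k_d(t,X)$ and $\Delta_hk(t)=k(t)-k(t+h)$.

**Lemma 3.** *For fixed $t\ge0$, $n\ge0$ and $h_1,\dots,h_n>0$,*

$$D_d(t):=\Delta_{h_1}\cdots\Delta_{h_n}k_d(t)\ge-o_{\mathbb P}(1). \tag{9}$$

*Every subsequence has a further subsequence along which $k_d\Rightarrow k$, where $k=\hat\nu$ on $(0,\infty)$ for a random measure $\nu$ of mass at most $k(0)<\infty$.*

*Proof.* Each $k_d(t)$ is tight by Lemmas 1 and 2. For $S\subseteq\{1,\dots,n\}$ let $c_S=\sum_{i\in S}h_i^{1/2}e_i$, and put

$$V_j=\sum_S(-1)^{|S|}M\big(X_{c_S+(t/2)^{1/2}e_{n+j}}\big).$$

By (8), $\|V_j\|^2=2^nD_d(0)+o_{\mathbb P}(1)$, and $V_j\cdot V_l=2^nD_d(t)+o_{\mathbb P}(1)$ for $j\ne l$. Since $\|V_1+\dots+V_N\|^2\ge0$,

$$(N-1)D_d(t)\ge-D_d(0)-o_{\mathbb P}(1).$$

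As $N$ is arbitrary and $D_d(0)$ is tight, (9) follows.

Choose a subsequence along which the $k_d(t)$ converge jointly for rational $t\ge0$. Almost surely all the differences (9) of the limit $k$ are nonnegative at rational arguments. In particular, $k$ is nonnegative, nonincreasing and convex, so it extends continuously to $(0,\infty)$ with the same inequalities. By the Hausdorff–Bernstein–Widder theorem [15, Chapter IV], a bounded continuous function on $(0,\infty)$ with all these differences nonnegative is the Laplace transform of a finite measure on $[0,\infty)$. Finally, (9) with $n=1$ places $k_d(t)$ between its values at nearby rationals, up to $o_{\mathbb P}(1)$. This extends the convergence to real arguments. ∎

We also need a differentiable substitute for $k_d$. Let $\tau$ be truncation to $[-4R^2,4R^2]$, and set

$$\kappa(t,x)=\mathbb E[\tau(k_d(t,x+Z_1))].$$

This is smooth in $x$, with

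$$\nabla\kappa(t,x)=\mathbb E\big[Z_1\{\tau(k_d(t,x+Z_1))-\tau(k_d(t,x))\}\big].$$

The norm of this vector is at most the root mean square of the term in braces. Thus $\kappa$ and $\nabla\kappa$ are bounded uniformly in $d,t,x$, and (8) gives, for each $t$,

$$\mathbb E|\kappa(t,X)-\tau(k_d(t))|\to0,\qquad \mathbb E\|\nabla\kappa(t,X)\|\to0. \tag{10}$$

### A.2. Proof of Theorem 1

Work along a subsequence from Lemma 3, and set $v(t)=\int_0^tk(u)\,\mathrm du$. We prove that

$$(k_d,L_d)\Rightarrow(k,L_v), \tag{11}$$

where $L_v$ has the law (2) given $k$. Together with (8), this gives the theorem.

*The limiting characteristic function.* Fix $c_0=0,c_1,\dots,c_n$ and $\theta\in\mathbb R^n$, and put $t_{jl}=\|c_j-c_l\|^2$. For a symmetric array $K=(K_{jl})$ and a function $F$ on $\mathbb R^n$ with partial derivatives $F_j,F_{jl}$, define

$$\mathcal A_KF=-\sum_{j=1}^nt_{j0}K_{j0}F_j+\frac12\sum_{j,l=1}^n(t_{j0}K_{j0}+t_{l0}K_{l0}-t_{jl}K_{jl})F_{jl}.$$

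Then $\mathcal A_K\mathrm e^{\mathrm i\theta\cdot\ell}=q(K)\mathrm e^{\mathrm i\theta\cdot\ell}$, with $q$ linear in $K$. Write $q_r(k)$ for its value at $K_{jl}=k(r^2t_{jl})$. Since $\int_0^1rt\,k(r^2t)\,\mathrm dr=v(t)/2$, comparison with (2) shows that

$$\Psi=\exp\int_0^1r\,q_r(k)\,\mathrm dr$$

is the conditional characteristic function of $(L_v(c_j))_{j=1}^n$ at $\theta$. In particular, $|\Psi|\le1$.

*Interpolation.* Fix $u_1,\dots,u_p\ge0$ and a bounded $C^1$ function $g$ with bounded gradient. Put

$$\Theta(r,x)=g(\kappa(u_1,x),\dots,\kappa(u_p,x))\exp\int_r^1\rho\,q_\rho(\kappa(\cdot,x))\,\mathrm d\rho.$$

For fixed $R$ this is uniformly bounded, and $\sup_r\mathbb E\|\nabla_x\Theta(r,X)\|\to0$ by (10) and dominated convergence. For $r\in[0,1]$ let $y_j=X_{rc_j}$ and $\ell_j=L_d(rc_j)$, and for $A\geq1$ define

$$F(\ell)=\mathrm e^{\mathrm i\theta\cdot\ell}\prod_{j=1}^n\eta(\ell_j/A),\qquad \Xi=\Theta(r,y_0)\prod_{j=0}^n\chi(y_j),\qquad W(r)=\mathbb E[F(\ell)\,\Xi].$$

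The function $W$ is absolutely continuous, and

$$W'(r)=\sum_{j=1}^n\mathbb E[F_j\,\Xi\,M(y_j)\cdot Zc_j]-r\,\mathbb E[q_r(\kappa(\cdot,X))F\,\Xi]+o(1). \tag{12}$$

The error comes from differentiating the factors $\chi(y_j)$. As $F$ vanishes unless every $\ell_j\ge-2A$, (7) bounds each such term by a multiple of

$$\mathrm e^{2A}\,\mathbb E|\nabla\chi(X)\cdot Zc_j|\le2\mathrm e^{2A}\|c_j\|\epsilon_d,$$

uniformly in $r$.

*Integration by parts.* In the $j$th term of (12) we hold the proposed point $y_j$ fixed, which prevents any Laplacian from appearing. Regard $\Gamma=\pi(y_0)F_j(\ell)\Xi$ as a function of free points $y_0,\dots,y_n$, with $\ell_l=\log\{\pi(y_l)/\pi(y_0)\}$. Change the variable of integration from $x$ to $y=y_j$, so that $y_l=y+rZ(c_l-c_j)$. Gaussian integration by parts gives

$$\int\mathbb E[\Gamma\,M(y)\cdot Zc_j]\,\mathrm dy=r\sum_{l\ne j}c_j\cdot(c_l-c_j)\int\mathbb E[M(y)\cdot\nabla_{y_l}\Gamma]\,\mathrm dy,$$

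where the sum includes $l=0$.

The factor $\chi(y_j)$ is never differentiated, and it ensures that $\|M(y)\|\le2R$. By (7), the terms in which $\nabla_{y_l}$ falls on $\Xi$ have absolute integral at most a multiple of $\mathrm e^{2A}\epsilon_d+\mathbb E\|\nabla_x\Theta(r,X)\|$. The other parts of $\nabla_{y_l}\Gamma$ are

$$\pi(y_0)\,\Xi\,F_{jl}\,M(y_l)\quad(l\ge1),\qquad \pi(y_0)\,\Xi\Big(F_j-\sum_{i=1}^nF_{ji}\Big)M(y_0)\quad(l=0),$$

and these are bounded by a multiple of $\pi(y_0)$. The same bounds justify the integration by parts for almost every $y$.

Sum over $j$ and symmetrise, using $c_j\cdot(c_l-c_j)+c_l\cdot(c_j-c_l)=-t_{jl}$. With $K_{jl}=M(y_j)\cdot M(y_l)$, (12) becomes

$$W'(r)=r\,\mathbb E\big[\Xi\{\mathcal A_KF-q_r(\kappa(\cdot,X))F\}\big]+o(1),$$

uniformly in $r$. Where $\Xi\ne0$ we have $|K_{jl}|\le4R^2$, so $K_{jl}=\tau(K_{jl})$ and $\mathcal A_KF=q(K)F+O(1/A)$. For each $r$, (8) and (10) show that

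$$\mathbb E\big|\Xi\{K_{jl}-\kappa(r^2t_{jl},X)\}\big|\to0.$$

Dominated convergence in $r$ now gives

$$\limsup_d|W(1)-W(0)|\le C/A, \tag{13}$$

where $C$ does not depend on $A$.

*The endpoints.* We have $W(0)=\mathbb E[\Theta(0,X)\chi(X)^{n+1}]$. By (10), $\kappa$ may be replaced by $\tau(k_d)$. By (9) with one difference, each integral in $\Theta$ lies between its upper and lower Riemann sums, up to $o_{\mathbb P}(1)$. Moreover $\tau(k)=k$ when $k(0)\le4R^2$. Hence

$$W(0)\to\mathbb E\big[g(k(u_1),\dots,k(u_p))\,\Psi\,\eta(k(0)^{1/2}/R)^{n+1}\big].$$

In $W(1)$, use (10) again. By tightness, the cutoffs and truncations matter only on an event whose probability is uniformly small for large $A$ and $R$. Letting $A\to\infty$ and then $R\to\infty$ in (13), we obtain

$$\mathbb E\big[g(k_d(u_1),\dots,k_d(u_p))\,\mathrm e^{\mathrm i\sum_j\theta_jL_d(c_j)}\big]\to\mathbb E[g(k(u_1),\dots,k(u_p))\,\Psi].$$

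This is (11). ∎

### A.3. Proof of Theorem 2

*Part (a).* Call a random finite measure $\nu$ *attained* if there are positive $C^2$ targets with $\mathbb E[\beta_{\max}(X)]\to0$ and

$$M(X)\cdot M(X+t^{1/2}Z_1)\Rightarrow\hat\nu(t)\quad\text{jointly for rational }t\ge0. \tag{14}$$

Such targets satisfy Conditions 1 and 2. By (3) all subsequential limits have the same law, so $L_d\Rightarrow L_v$ with $v'=\hat\nu$. It is therefore enough to show that every $\nu$ is attained.

The nonrandom measures of Section 4 are attained. Suppose that $\nu$ takes finitely many such values, with probabilities $p_j$. Let $\pi_j$ be the $j$th target (4), translated by $jb$ for some $b\in\mathbb R^d$, and denote its derivatives by $M_j$ and $H_j$. Put $\pi=\sum_jp_j\pi_j$ and $\omega_j=p_j\pi_j/\pi$. Then

$$M=\sum_j\omega_jM_j,\qquad H=\sum_j\omega_jH_j-\sum_{j<l}\omega_j\omega_l(M_j-M_l)(M_j-M_l)^\top.$$

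Fix $d$ and let $\|b\|\to\infty$. The $\pi_j$ have Gaussian tails, the $M_j$ grow linearly, and $\pi\omega_j\omega_l\le(\pi_j\pi_l)^{1/2}$. So the last sum tends to $0$ in $L^1(\pi)$, and $(M-M_j)(x+jb)\to0$ for every $x$. Choosing $b=b^{(d)}$ large enough shows that $\nu$ is attained.

Convergence in (14) is metrisable, so a diagonal argument shows that limits in law of attained measures are attained. Truncating and rounding locations and masses, and adding a small atom at $0$, approximates any random finite measure almost surely by those just treated.

*Part (b), sufficiency.* Take approximating sequences with $\varepsilon=1/j$. By Theorem 1 and a diagonal choice of subsequence, their fields converge to $L_{v_j}$.

Let $F$ be $C^1$ with compact support in $[0,\infty)^n$. The function $p_0F(p_1/p_0,\dots,p_n/p_0)$, defined as $0$ when $p_0=0$, is Lipschitz on $[0,\infty)^{n+1}$. Therefore $\mathbb E[F(\mathrm e^{L_d(c_1)},\dots,\mathrm e^{L_d(c_n)})]$ is a Lipschitz function of $\pi\in L^1$, with a constant independent of $d$. It follows that $L_{v_j}\Rightarrow L$ as $j\to\infty$.

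The same reasoning applied to $p_0\wedge p_1$ shows that the functions

$$a_j(t)=\mathbb E\big[2\Phi\big(-\tfrac12v_j(t)^{1/2}\big)\big]$$

form a uniformly Cauchy sequence. Each tends to $1$ as $t\to0$. Hence $v_j(t)\to0$ in probability as $t\to0$, uniformly in $j$. By concavity, $v_j$ is its own modulus of continuity, so $(v_j)$ is tight in $C[0,\infty)$. Any subsequential limit $v$ lies in $\mathcal B$, and (2) shows that $L$ has the law of $L_v$.

*Part (b), necessity.* Suppose that $L_d\Rightarrow L_v$. For $\delta>0$ put

$$f=\pi^{1/2},\qquad f_\delta(x)=\mathbb E[f(x+\delta^{1/2}Z_1)],\qquad \pi^*=f_\delta^2/\|f_\delta\|_2^2.$$

The density $\pi^*$ is positive and smooth. Since $\mathrm e^{L_d/2}$ is bounded in $L^2$, Jensen's inequality gives

$$\|f_\delta-f\|_2^2\le2-2\,\mathbb E\big[\mathrm e^{L_d(\delta^{1/2}e_1)/2}\big]\to2-2\,\mathbb E\big[\mathrm e^{-v(\delta)/8}\big].$$

Fix $\delta$ so small that, for large $d$, $\|\pi^*-\pi\|_1\le\varepsilon$ and $\|f_\delta\|_2\ge\frac12$. For the rest of this proof, $\tilde M$, $H$ and $\beta_{\max}$ refer to $\pi^*$, while $X\sim\pi$.

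Let $S$ be the Frobenius norm of the Hessian of $f_\delta$. Plancherel's theorem gives $\int\|\nabla f_\delta\|^2\le\delta^{-1}$ and $\int S^2\le\delta^{-2}$. The first bound implies Condition 1. Also

$$\beta_{\max}\le\tfrac12\tilde M^2+2S/f_\delta,$$

and the last term is bounded in $L^2(\pi^*)$. So Condition 2 follows if $\beta_{\max}\to0$ in $\pi^*$-probability. By Jensen's inequality, $\pi^*(E)\le4\,\mathbb P(X+\delta^{1/2}Z_1\in E)$. In view of (7) and the tightness of $L_d(\delta^{1/2}e_1)$, it remains to prove that $\beta_{\max}(X)\xrightarrow{\mathbb P}0$.

Fix $n$, and for $c\in\mathbb R^{2n}$ let $G_d(c)=f_\delta(X_c)/f(X)$. Given $X,Z_1,\dots,Z_{2n}$, the variables

$$\exp\{\tfrac12L_d(c+\delta^{1/2}e_j)\},\qquad j>2n,$$

are independent and identically distributed with mean $G_d(c)$. Their unconditional second moments are at most $1$. The average of $N$ of them is thus within $N^{-1/2}$ of $G_d(c)$ in $L^2$, uniformly in $d$.

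Given $v$, the fields $c\mapsto L_v(c+\delta^{1/2}e_j)$, $j>2n$, are jointly Gaussian and exchangeable. They can therefore be written as $\Lambda+\xi_j$, where the $\xi_j$ are independent copies of a centred Gaussian field, independent of the Gaussian field $\Lambda$. From (2), conditionally on $v$,

$$\operatorname{var}[\xi_j(c)]=\tfrac12v(2\delta),\qquad \mathbb E[\Lambda(c)]=-\tfrac12v(\|c\|^2+\delta),$$

$$\operatorname{var}[\Lambda(c)-\Lambda(c')]=v(\|c-c'\|^2+2\delta)-v(2\delta). \tag{15}$$

Letting $d$ and then $N$ tend to infinity gives $G_d\Rightarrow\exp\{\Lambda/2+v(2\delta)/16\}$.

By Plancherel's theorem, a partial derivative of $G_d$ of order $r$ has second moment at most $C_r\sup_{u\ge0}u^r\mathrm e^{-\delta u}$, uniformly in $c$ and $d$. By Sobolev embedding, $(G_d)$ is tight in $C^2([-1,1]^{2n})$, so the convergence holds in that space. Consider the $n\times n$ matrix

$$Q_{ij}=Z_i^\top H(X)Z_{n+j}=-2\,\partial_i\partial_{n+j}\log G_d(0).$$

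It converges in law to $(-\partial_i\partial_{n+j}\Lambda(0))_{i,j}$. The mean of $\Lambda$ is radial, so these entries are centred. Differentiating (15) shows that the limit has the law of $\sigma\mathcal N$, where $\sigma^2=-2v''(2\delta)$ and $\mathcal N$ is an independent matrix of independent standard Gaussians. Its operator norm satisfies the standard bound $\mathbb E\|\mathcal N\|\le2n^{1/2}$.

A large eigenvalue of $H(X)$ would make $\|Q\|$ of order $n$. Indeed, let $u$ be a unit eigenvector with eigenvalue $\pm\beta_{\max}(X)$, and put $b_i=u\cdot Z_i$ and $b'_j=u\cdot Z_{n+j}$. Splitting each $Z_i$ along and perpendicular to $u$ gives

$$b^\top Qb'=\pm\beta_{\max}(X)\|b\|^2\|b'\|^2+\zeta,$$

where $\zeta$ is symmetric given $(X,b,b')$. So $\|Q\|\ge\beta_{\max}(X)\|b\|\|b'\|$ with conditional probability at least $\frac12$. Given $X$, the vectors $b,b'$ are standard Gaussian, so for large $n$ we have $\|b\|\|b'\|\ge n/2$ with probability at least $\frac12$. For every $\rho>0$, therefore,

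$$\limsup_d\mathbb P(\beta_{\max}(X)>\rho)\le4\,\mathbb P(\sigma\|\mathcal N\|\ge n\rho/2).$$

The right-hand side tends to $0$ as $n\to\infty$. ∎

### A.4. Proof of Theorem 3

*Part (a).* If $V\sim N(-\sigma^2/2,\sigma^2)$ then $\mathbb E[1\wedge\mathrm e^V]=2\Phi(-\sigma/2)$. This gives the acceptance rate for Gaussian proposals.

In general, $Y$ has the law of $t^{1/2}\rho Z_1$, where $\rho=\|U\|/\|Z_1\|\xrightarrow{\mathbb P}1$ and $U$ is independent of $Z_1$. Put $\bar\alpha(y)=\int\pi(x)\wedge\pi(x+y)\,\mathrm dx$. Take $\pi_\varepsilon$ from Theorem 2(b), with its cutoff $\chi$, and let $h=\chi\pi_\varepsilon$. For large $R$, we have $\limsup_d\|\pi-h\|_1\le2\varepsilon$ and $\limsup_d\int\|\nabla h\|\le2R$. Now

$$|\bar\alpha(t^{1/2}\rho Z_1)-\bar\alpha(t^{1/2}Z_1)|\le2\|\pi-h\|_1+t^{1/2}|\rho-1|\int|Z_1\cdot\nabla h|.$$

The integral has bounded mean and $\varepsilon$ is arbitrary. The left-hand side, which is bounded, therefore tends to $0$ in mean.

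For the ESJD, let $\Omega$ be the direction of $U$ and write

$$\frac{Y^\top TY}{t\tilde T}=\frac{\|U\|^2}{d}\cdot\frac{d\,\Omega^\top T\Omega}{\tilde T}.$$

The factors are independent. The first tends to $1$ in $L^1$. The second has mean $1$ and variance at most $2\operatorname{trace}(T^2)/\tilde T^2\to0$. So the product tends to $1$ in $L^1$, which suffices since $0\le\alpha\le1$.

*Part (b).* Let $P=2\Phi(-v(t)^{1/2}/2)$, and use the notation (5), with $\gamma=1$ if $v\equiv0$. Concavity of $v$ gives $0\le\gamma\le1$. As $J$ is bounded, we may differentiate under the expectation, and (6) and Jensen's inequality give

$$(t\,a(t))'=a(t)-\mathbb E[\gamma(t)J(P)]\ge a(t)-\mathbb E[J(P)]\ge a(t)-J(a(t)). \tag{16}$$

The last expression is positive when $a(t)>\alpha_{\rm opt}$.

*Part (c).* Statement 1 forces equality throughout (16). Strict concavity of $J$ makes $P$ constant, equal to $\alpha_{\rm opt}$. Then $\gamma(t)=1$ almost surely, so $v$ is linear and its slope is nonrandom. Conversely, statement 2 implies statement 1 by the definition of $\alpha_{\rm opt}$.

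For statement 3, put $A_d=\mathbb E[\alpha(X,Y)\mid X]$. Given $v$, write $L_v(t^{1/2}e_j)=\Lambda+\xi_j$ for $j=1,2$, with independent Gaussian terms, the $\xi_j$ centred, and

$$\operatorname{var}[\xi_j]=\tfrac12v(2t),\qquad \operatorname{var}[\Lambda]=v(t)-\tfrac12v(2t).$$

Since $\mathbb E[A_d^2]=\mathbb E\prod_{j=1}^2(1\wedge\mathrm e^{L_d(t^{1/2}e_j)})$, the first two moments of $A_d$ converge to those of

$$A_\infty=\mathbb E[1\wedge\mathrm e^{\Lambda+\xi_1}\mid v,\Lambda].$$

Thus statement 3 holds at $t$ exactly when $A_\infty$ is almost surely constant. When $v\not\equiv0$, $A_\infty$ is strictly increasing in $\Lambda$. Constancy therefore requires $v(2t)=2v(t)$, which makes $v$ linear. In that case $A_\infty=2\Phi(-v(t)^{1/2}/2)$, which is constant exactly when the slope is nonrandom. ∎

### A.5. Proof of Theorem 4

Take any subsequence along which (11) holds. Fix $c$ with $t=\|c\|^2>0$, and compactly supported $C^1$ functions $F$ on $\mathbb R$ and $g$ on $\mathbb R^2$. Set

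$$\Gamma(x)=g(\kappa(0,x),\kappa(t,x))\,\chi(x)\,\chi(x+Zc)\,F\Big(\log\frac{\pi(x+Zc)}{\pi(x)}\Big).$$

For large $d$ and almost every $Z$, the vector field $\pi\Gamma M$ is $C^1$ and integrable. Its divergence is integrable, by (7) and the assumption on $\tilde H$. The divergence therefore integrates to zero, which gives

$$\mathbb E\big[\{(\tilde M^2-\tilde H)\Gamma+M\cdot\nabla\Gamma\}(X)\big]=0.$$

By (7) and (10), the terms in which $\nabla$ falls on $g$ or on a cutoff tend to zero. The remaining part of $M\cdot\nabla\Gamma$ carries the factor $\{M(X)\cdot M(X_c)-\tilde M(X)^2\}F'(L_d(c))$. Since $\Gamma$ is bounded, $\tilde H$ may be replaced by $1$. For $R$ large relative to the support of $g$, (8) and (11) give

$$\mathbb E\big[g(k(0),k(t))\{(k(0)-1)F(L_v(c))+(k(t)-k(0))F'(L_v(c))\}\big]=0.$$

Take $F(\ell)=\eta(\ell/A)$ and let $A\to\infty$. As $g$ is arbitrary, $k(0)=1$ almost surely. Next take $F(\ell)=\ell\,\eta(\ell/A)$, whose derivative tends boundedly to $1$. This gives $k(t)=1$ almost surely.

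Every subsequential limit thus has $k(0)=1$ and $v(t)=t$. Since $k_d(0)=\tilde M(X)^2$, both convergence statements hold along the full sequence. The last assertion follows from Theorem 3(a). ∎
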